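# A trichotomy for abs-linear minimization in function spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Successive abs-linearization requires the solution of a regularized nonconvex subproblem and a test for first-order minimality. We classify both tasks for models that consist of an integrated pointwise function of $\mathcal By$ and a convex, weakly continuous term. Here $\mathcal B$ is a homogeneous differential operator with constant coefficients and constant rank. The answer depends only on the largest dimension $\kappa$ of a subspace that avoids the wave cone of $\mathcal B$. First-order minimality is equivalent to a pointwise multiplier rule, for all such models and without any kink qualification, if and only if $\kappa\leqslant1$. For periodic problems with rational grid data and a tolerance $\varepsilon$, we obtain a trichotomy. If $\kappa=0$, computing the optimal value of the subproblem and performing the test take time polynomial in the data and $1/\varepsilon$. If $\kappa=1$, the test remains polynomial but the value is NP-hard. If $\kappa\geqslant2$, both are NP-hard. The same index decides whether strong stationarity is necessary in the unconstrained distributed control of strongly monotone PDEs with a nonsmooth principal part.

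**KEYWORDS** Abs-linearization; first-order minimality; kink qualification; wave cone; complexity

**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 49J52; 49K20; 49J45; 90C60

## 1. Introduction and motivation

For a function $\varphi$ of finitely many variables that is composed of smooth operations and the absolute value, abs-linearization [1] yields a piecewise linear model $\Delta\varphi(v;\cdot)$ with an error of second order. Successive abs-linear minimization (SALMIN) updates $v$ by a minimizer of

$$h\mapsto\Delta\varphi(v;h)+q\|h\|^2. \tag{1}$$

Its target is a *first-order minimal* point, i.e. one with $\varphi'(v;h)\geqslant0$ for all $h$. Hence, one has to solve the nonconvex subproblem (1), and one has to recognize first-order minimality. Under the linear independence kink qualification, the second task reduces to a multiplier test of polynomial cost [2]. Without a qualification it is computationally hard [3, 4].

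Walther, Weiß, Griewank and Schmidt [5] transferred SALMIN to function spaces. They take the solution of (1) as given, assume convex models in their result on weak cluster points, and name nonsmooth PDE constraints as future work. This leaves open whether the two tasks can be carried out for nonconvex models. The finite dimensional qualification offers little guidance when the kinks depend on a gradient or a strain, since the values of such a field cannot be varied independently.

For nonsmooth PDE constraints, multiplier systems equivalent to first-order minimality are called strong stationarity systems. They are known for the obstacle problem [6], for nonsmooth semilinear equations [7] and for the scalar stop operator [8]. In these cases the controls are rich enough to reach the argument of the nonsmooth term. In static plasticity, where the strain enters this term, strong stationarity was derived in [9] after further controls had been added. For general Lipschitz integrands, the classical multiplier rule uses Clarke subgradients [10] and does not imply first-order minimality. The use of abs-linearization for nonsmooth semilinear constraints is studied in [11].

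In this paper we classify both tasks when the nonconvex kinks act pointwise on a field $v=\mathcal By$. The operator $\mathcal B$ is homogeneous with constant coefficients and constant rank. The number and the nesting of the kinks are arbitrary, and the model may contain an additional convex, weakly continuous term. Everything is determined by one algebraic index $\kappa$ of $\mathcal B$, see Table 1.

**Table 1.** The three cases.

| Index | Examples | Multiplier rule | Minimality test | Optimal value of (1) |
|---|---|---|---|---|
| $\kappa=0$ | scalar gradient, curl | always holds | polynomial | polynomial |
| $\kappa=1$ | linear strain in 2D and 3D | always holds | polynomial | NP-hard |
| $\kappa\geqslant2$ | vector gradient, Hessian | can fail | NP-hard | NP-hard |

The statements on the multiplier rule hold on every bounded domain. The last two columns refer to a fixed rational operator, periodic boundary conditions, grid data and an inverse polynomial tolerance, see Definition 5.1. The hard instances use a bounded number of kinks per point together with the convex term. In the middle case, which contains three-dimensional linear elasticity, a linear program recognizes first-order minimality although the steepest slope is NP-hard to approximate.

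The proofs use several ideas from the calculus of variations. The convex relaxation for $\kappa=0$ is classical, see, e.g. [12], and so is its discretization by Young measures [13]. For $\kappa=1$, we adapt an argument of Kirchheim and Kristensen [14]. They show that one-homogeneous functions that are convex along a spanning cone have subgradients at the points of this cone. For $\kappa\geqslant2$, we build on the weak-type estimate behind Müller's nonconvex, one-homogeneous quasiconvex function [15]. To our knowledge, the characterization of the multiplier rule and the complexity classification have not appeared in the literature.

Section 2 introduces the models and the index. The multiplier rule is proved in Section 3, and the obstructions are constructed in Section 4. Section 5 contains the trichotomy and Section 6 the application to PDE constraints. Section 7 concludes.

## 2. The considered models and the index of an operator

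Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the sum norm, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $L^2$. For $k\geqslant1$ and matrices $B_\alpha\in\mathbb R^{N\times m}$, let

$$\mathcal B=\sum_{|\alpha|=k}B_\alpha\partial^\alpha,\qquad B(\xi)=\sum_{|\alpha|=k}B_\alpha\xi^\alpha,\qquad \Lambda=\bigcup_{\xi\in\mathbb R^d\setminus\{0\}}\operatorname{ran}B(\xi).$$

The set $\Lambda$ is the *wave cone* of $\mathcal B$.

**Assumption 2.1 (Considered Setting):** The rank of $B(\xi)$ is the same for all $\xi\neq0$, and $\Lambda$ spans $\mathbb R^N$. The space $V$ is the closure of $\mathcal BY$ in $L^2(\Omega;\mathbb R^N)$, where $Y$ is a linear space with $C_c^\infty(\Omega;\mathbb R^m)\subset Y\subset H^k(\Omega;\mathbb R^m)$.

This assumption is in force from now on. Constant rank implies that $\Lambda$ is closed. The spanning condition is only a normalization, because all fields $\mathcal By$ take values in $\operatorname{span}\Lambda=\sum_\alpha\operatorname{ran}B_\alpha$. Since $\mathcal B(x^\alpha b/\alpha!)=B_\alpha b$, cutting off a polynomial shows:

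$$\text{on a compact subset of }\Omega\text{, every constant equals some field in }\mathcal BC_c^\infty(\Omega;\mathbb R^m). \tag{2}$$

**Definition 2.2 (Rigidity Index):** A linear subspace $P\subset\mathbb R^N$ is *rigid* if $P\cap\Lambda=\{0\}$. The index $\kappa$ is the largest dimension of a rigid subspace.

**Example 2.3:** All of the following operators have constant rank.

(a) For the scalar gradient, the Laplacian and the three-dimensional curl, one has $\Lambda=\mathbb R^N$ and $\kappa=0$.

(b) For the linear strain $\mathcal By=\frac12(\nabla y+\nabla y^\top)$, the cone consists of the symmetric matrices with at most one positive and at most one negative eigenvalue. For $d\geqslant2$, the identity spans a rigid line. For $d=2$, every plane contains a nonzero trace-free matrix, which lies in $\Lambda$. For $d=3$, the middle eigenvalue is continuous and odd, so it has a zero on the unit circle of every plane. Hence, $\kappa=1$ for $d\in\{2,3\}$. Subspaces of this kind are studied in [16].

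(c) For the gradient with $m,d\geqslant2$, the conformal $2\times2$ blocks form a rigid plane. For the Hessian with $d\geqslant2$, so do the symmetric trace-free $2\times2$ blocks. In both cases $\kappa\geqslant2$.

**Definition 2.4 (Model):** A *model* is a functional

$$\Phi(h)=\int_\Omega F(x,h(x))\,\mathrm dx+\Psi(h),\qquad h\in V,$$

with the following properties. The integrand $F$ is measurable in $x$, satisfies $F(x,0)=0$, and is Lipschitz continuous in its second argument with a constant $L(x)$, where $L\in L^2(\Omega)$. The term $\Psi:V\to\mathbb R$ is convex and weakly sequentially continuous with $\Psi(0)=0$. The model is *homogeneous* if $F(x,\cdot)$ and $\Psi$ are positively homogeneous of degree one.

**Example 2.5:** Call a function on $\mathbb R^N$ *abs-linear* if it is a finite composition of affine maps and absolute values. Consider

$$\varphi(v)=\int_\Omega f(x,v(x))\,\mathrm dx+\psi(v)+\|Kv\|_{L^1},$$

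where $f(x,\cdot)$ is abs-linear with bounded measurable coefficients, $\psi$ is continuously differentiable, and $K:V\to L^1(\Omega)$ is linear and compact. The abs-linearization of $\varphi$ at $v$ is the model with

$$F(x,z)=f(x,v(x)+z)-f(x,v(x)),\qquad \Psi(h)=\psi'(v)h+\|K(v+h)\|_{L^1}-\|Kv\|_{L^1}.$$

The directional derivative $\varphi'(v;\cdot)$ is a homogeneous model.

After scaling the model, we may take $q=1$ in (1). Let $W(x,z)=F(x,z)+|z|^2$, denote its convex envelope with respect to $z$ by $W^{**}$, and set

$$\theta=\inf_{h\in V}\big\{\Phi(h)+\|h\|^2\big\},\qquad \theta_c=\inf_{h\in V}\Big\{\int_\Omega W^{**}(x,h)\,\mathrm dx+\Psi(h)\Big\}.$$

Both values are finite, and $\theta_c\leqslant\theta\leqslant0$. For a homogeneous model, minimization along rays gives

$$\theta=-\frac14\Big(\inf_{h\in V,\ \|h\|\leqslant1}\Phi(h)\Big)^2. \tag{3}$$

Thus, for $\Phi=\varphi'(v;\cdot)$, first-order minimality means $\theta=0$.

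**Definition 2.6 (Multiplier):** A *multiplier* of a homogeneous model is a field $\sigma\in L^2(\Omega;\mathbb R^N)$ such that

$$\sigma(x)\cdot z\leqslant F(x,z)\ \text{ for almost all }x\text{ and all }z,\qquad (\sigma,h)+\Psi(h)\geqslant0\ \text{ for all }h\in V.$$

In Example 2.5, the first condition says that $\sigma(x)$ is a Fréchet subgradient of $f(x,\cdot)$ at $v(x)$. For linear $\Psi$, the second one is a linear adjoint equation. Both are convex conditions on $\sigma$.

## 3. The multiplier rule

A function on $\mathbb R^N$ is called *$\Lambda$-convex* if it is convex on all lines with a direction in $\Lambda$. We first show that rapid oscillations allow us to replace the integrand by such a function.

**Proposition 3.1 (Relaxation along the Wave Cone):** *Let $\Phi$ be a model and $q\in\{0,1\}$. Suppose that $\mu=\inf_V(\Phi+q\|\cdot\|^2)$ is finite. Then, for almost all $x$, the function $W_0(x,\cdot)=F(x,\cdot)+q|\cdot|^2$ has a largest continuous $\Lambda$-convex minorant $W_\infty(x,\cdot)$. It is measurable in $x$, the function $W_\infty(x,\cdot)-q|\cdot|^2$ has the Lipschitz constant $L(x)$, and*

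$$\mu=\inf_{h\in V}\Big\{\int_\Omega W_\infty(x,h)\,\mathrm dx+\Psi(h)\Big\}.$$

**Proof:** Define $\mathcal M_aG(z)=\frac1{2\pi}\int_0^{2\pi}G(z+a\cos t)\,\mathrm dt$. Choose a sequence $\{a_j\}$ in $\Lambda$ that contains every element of a countable dense subset infinitely often, and put

$$W_{j+1}=\min\{W_j,\mathcal M_{a_j}W_j\}.$$

Each $W_j$ is measurable in $x$, the function $W_j(\cdot,0)$ is integrable, and $W_j(x,\cdot)-q|\cdot|^2$ has the Lipschitz constant $L(x)$. We claim that

$$\mu\leqslant\int_\Omega W_j(x,h)\,\mathrm dx+\Psi(h)\qquad\text{for all }h\in V. \tag{4}$$

This is true for $j=0$. Assume it for $j$, fix $h$, and write $a_j=B(\xi)b$ with $\xi\ne0$. Let $\omega$ be a periodic function with $\omega^{(k)}=\cos$. For $\phi\in C_c^\infty(\Omega)$, the fields

$$h_l=\mathcal B\big(l^{-k}\phi(x)\,\omega(l\xi\cdot x)\,b\big)=\phi(x)\,a_j\cos(l\xi\cdot x)+\mathcal O(1/l)$$

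belong to $V$ and converge weakly to zero. The function $(x,t)\mapsto W_j(x,h(x)+\phi(x)a_j\cos t)$ lies in $L^1(\Omega;C(\mathbb R/2\pi\mathbb Z))$. It can be approximated in this space by trigonometric polynomials in $t$ with coefficients in $L^1(\Omega)$. Inserting $h+h_l$ into (4) and using the Riemann–Lebesgue lemma, we therefore obtain

$$\mu\leqslant\int_\Omega(\mathcal M_{\phi(x)a_j}W_j)(x,h(x))\,\mathrm dx+\Psi(h).$$

Now let $\phi$ converge boundedly and almost everywhere to the indicator function of the set on which $(\mathcal M_{a_j}W_j)(x,h(x))<W_j(x,h(x))$. This proves (4) for $j+1$.

By monotone convergence, (4) also holds for $W_\infty=\lim_jW_j\leqslant W_0$, which gives the formula for $\mu$. The choice $h=0$ shows that $W_\infty(x,0)$ is finite almost everywhere. For such $x$, the convergence is locally uniform in $z$. Hence, $W_\infty\leqslant\mathcal M_aW_\infty$ for all $a$ in the dense subset, and by continuity for all $a\in\Lambda$. Mollifying in $z$, replacing $a$ by $ra$ and letting $r\to0$ shows that $W_\infty(x,\cdot)$ is $\Lambda$-convex. Finally, by Jensen's inequality and induction, every continuous $\Lambda$-convex minorant of $W_0(x,\cdot)$ lies below all $W_j(x,\cdot)$. ■

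If $\kappa=0$, then $\Lambda$-convexity is convexity. For homogeneous functions, the same conclusion holds with one rigid dimension.

**Proposition 3.2 (Automatic Convexity):** *Let $\Lambda\subset\mathbb R^N$ be any set that is invariant under real multiples, spans $\mathbb R^N$, and contains a nonzero element of every two-dimensional subspace. Then every Lipschitz continuous, positively homogeneous and $\Lambda$-convex function $G$ is convex.*

**Proof:** We use induction on $N$, the case $N=1$ being trivial. Let $N\geqslant2$ and $0\ne a\in\Lambda$. Following [14], we first construct a linear minorant of $G$ that is exact at $a$.

For each $z$, the function $t\mapsto G(z+ta)-tG(a)$ is convex and bounded on $[0,\infty)$, hence nonincreasing. Its limit $g(z)$ satisfies

$$g(z)\leqslant G(z+a)-G(a)\leqslant G(z). \tag{5}$$

The function $g$ is Lipschitz continuous, positively homogeneous and $\Lambda$-convex, and $g(z+ta)=g(z)+tG(a)$ for all real $t$. Let $\pi$ be the orthogonal projection onto $a^\perp$. Then $g-g\circ\pi$ is linear, so the restriction of $g$ to $a^\perp$ is $\pi\Lambda$-convex. The set $\pi\Lambda$ spans $a^\perp$. It contains $\Lambda\cap a^\perp$ and thus meets every plane in $a^\perp$ nontrivially. By induction, $g$ is convex and has a linear minorant $\ell$. From $\ell(\pm a)\leqslant g(\pm a)=\pm G(a)$ and (5) we get

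$$\ell\leqslant G,\qquad\ell(a)=G(a). \tag{6}$$

It remains to show $G(z_1+z_2)\leqslant G(z_1)+G(z_2)$. By continuity, we may assume that $z_1,z_2$ are linearly independent. After interchanging them if necessary, their span contains an element $a=z_1+\alpha z_2$ of $\Lambda$ with $|\alpha|\leqslant1$. If $\alpha\geqslant0$, then (5) and (6) yield

$$G(z_1+z_2)\leqslant(1-\alpha)G(z_2)+\ell(a)\leqslant G(z_1)+G(z_2).$$

If $\alpha<0$, the line through $z_1+z_2$ with direction $a$ contains the points $(1-\alpha)z_2$ and $(1-1/\alpha)z_1$. Their convex combination with the weights $1/(1-\alpha)$ and $-\alpha/(1-\alpha)$ is $z_1+z_2$. Convexity on this line and homogeneity give the same inequality. ■

**Theorem 3.3 (Multiplier Rule without Kink Qualification):**

(1) *If $\kappa=0$, then $\theta=\theta_c$ for every model.*

(2) *If $\kappa\leqslant1$, the following statements are equivalent for every homogeneous model: $\Phi\geqslant0$ on $V$; there exists a multiplier; $\theta_c=0$.*

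**Proof:** The first assertion is Proposition 3.1 with $q=1$ and $\Lambda=\mathbb R^N$.

For the second, a multiplier gives $W^{**}(x,z)\geqslant\sigma(x)\cdot z$ and thus $\theta_c=0$. This implies $\theta=0$, and $\Phi\geqslant0$ follows from (3).

Now suppose that $\Phi\geqslant0$, and apply Proposition 3.1 with $q=0$. For $t>0$, the function $W_\infty(x,t\,\cdot)/t$ is also a $\Lambda$-convex minorant of $F(x,\cdot)$. By maximality, $W_\infty(x,\cdot)$ is positively homogeneous, and by Proposition 3.2 it is convex. Therefore, $I(w)=\int_\Omega W_\infty(x,w)\,\mathrm dx$ is continuous and sublinear on $L^2(\Omega;\mathbb R^N)$, and $I+\Psi\geqslant0$ on $V$. The functional

$$w\mapsto\inf_{h\in V}\{I(w+h)+\Psi(h)\}$$

is sublinear and lies between $-I(-w)$ and $I(w)$. By the Hahn–Banach theorem, it has a continuous linear minorant $(\sigma,\cdot)$. Taking $w=-h$ gives $-(\sigma,h)\leqslant\Psi(h)$ on $V$. Taking $w=\mathbf 1_Ez$ with measurable $E$ and $z\in\mathbb Q^N$ gives $\sigma(x)\cdot z\leqslant W_\infty(x,z)\leqslant F(x,z)$ almost everywhere. By continuity this extends to all $z$. ■

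## 4. Rigid subspaces

A field that stays close to a rigid subspace cannot oscillate. We express this as an approximate Jensen inequality that does not require convexity.

Fix an open cube $D$ with rational vertices, $\overline D\subset\Omega$ and $|D|\leqslant1$. Let $V(D)$ be the closure of $\mathcal BH^k(D;\mathbb R^m)$ in $L^2(D;\mathbb R^N)$. We use two classical facts.

- A Fourier multiplier whose symbol is smooth away from zero and homogeneous of degree zero is of weak type $(1,1)$ [17, Theorem 7.9.5].
- For solutions of a homogeneous elliptic equation with constant coefficients, convergence in the sense of distributions implies locally uniform convergence of all derivatives [17, Section 4.4]. In particular, the solutions in the unit ball of $L^1(D)$ are locally equicontinuous.

**Lemma 4.1:** *Let $P$ be rigid and let $\Pi$ be the orthogonal projection onto $P^\perp$. Let $f:\mathbb R^N\to\mathbb R$ be Lipschitz continuous and positively homogeneous. Suppose that $p=2$, or that $p=1$ and $f\geqslant0$.*

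*Then, for every $\delta>0$, there is a closed cube $D'\subset D$ with the following property. If $\eta$ is a bounded and $\tilde\eta$ a continuous probability density, both supported in $D'$, then there is an integer $K$ such that*

$$f\Big(\int_D\tilde\eta h\,\mathrm dx\Big)\leqslant\int_D\eta f(h)\,\mathrm dx+K\|\Pi h\|_{L^1(D)}+\delta\|h\|_{L^p(D)}\qquad\text{for all }h\in V(D).$$

**Proof:** We first derive an elliptic equation for $h$, using the characteristic polynomial as in [18]. Since $P$ is rigid, $C(\xi)=\Pi B(\xi)$ has the same kernel as $B(\xi)$ for $\xi\neq0$. Hence, $A=C^\top C$ has a constant number $r$ of nonzero eigenvalues $\lambda_i(\xi)$. Their elementary symmetric functions are, up to sign, coefficients of the characteristic polynomial, so they are homogeneous polynomials in $\xi$. We may therefore expand

$$\prod_{i=1}^r(\lambda_iI-A)=E\,I-\tilde MA,\qquad E=\lambda_1\cdots\lambda_r,$$

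with a polynomial matrix $\tilde M$. The range of this product lies in $\ker A=\ker B$. Consequently,

$$EB=M\,\Pi B\qquad\text{with }M=B\tilde MC^\top.$$

Both $E$ and $M$ are homogeneous of degree $2kr$, and $E(\xi)>0$ for $\xi\ne0$. It follows that $E(\partial)h=M(\partial)\Pi h$ in $D$ for all $h\in V(D)$. Let $T$ be the Fourier multiplier with symbol $M/E$.

Choose $D'$ so small that every solution of $E(\partial)w=0$ with $\|w\|_{L^1(D)}\leqslant1$ satisfies

$$\operatorname{Lip}(f)\,|w(x)-w(x')|\leqslant\delta/2\qquad\text{for }x,x'\in D'. \tag{7}$$

Suppose that the assertion fails for $K=j$ at a field $h_j$, for every $j\in\mathbb N$. Normalize $\|h_j\|_{L^p(D)}=1$. Then $\|h_j\|_{L^1(D)}\leqslant1$, the terms containing $f$ are bounded, and so $\|\Pi h_j\|_{L^1(D)}\to0$. A subsequence of $\{h_j\}$ converges weakly-$*$ to a measure $w$ on $D$ with total variation at most one.

The fields $g_j=T(\mathbf 1_D\Pi h_j)$ tend to zero in measure by the weak-type estimate. They also tend to zero as distributions, because $T^*$ maps test functions to bounded functions. Since $E(\partial)(h_j-g_j)=0$ in $D$, the limit $w$ is a smooth solution and $h_j-g_j\to w$ uniformly on $D'$. Thus, $h_j\to w$ in measure on $D'$. Using Vitali's theorem for $p=2$ and Fatou's lemma for $p=1$, we obtain

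$$f\Big(\int_D\tilde\eta w\,\mathrm dx\Big)\geqslant\int_D\eta f(w)\,\mathrm dx+\delta.$$

This contradicts (7). ■

With this lemma, a local integral can imitate a concave kink in a single real variable.

**Proposition 4.2 (A Concave Kink in an Average):** *Let $\kappa\geqslant1$. There are fields $h^\pm\in\mathcal BC_c^\infty(\Omega;\mathbb R^m)$ such that, for every rational $\delta>0$, there exist functionals*

$$G(h)=\int_D\big(F_0(x,h)+b_0\cdot h\big)\,\mathrm dx,\qquad X(h)=\int_Db_1\cdot h\,\mathrm dx$$

*with $X(h^\pm)=\pm1$, $G(h^\pm)\leqslant-1+\delta$ and*

$$G(h)\geqslant-|X(h)|-\delta\|h\|_{L^2(D)}\qquad\text{for all }h\in V(D). \tag{8}$$

*If $\kappa\geqslant2$, the last term in (8) can be omitted.*

*On each cell of a dyadic subdivision of $D$, the integrand $F_0$ is a fixed, positively homogeneous abs-linear function with at most $2N+2$ absolute values. The weights $b_0,b_1\in C_c(D;\mathbb R^N)$ are multilinear on these cells. All coefficients are rational.*

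**Proof:** As $\Lambda$ is closed, rigidity is stable under small perturbations of a subspace. We can therefore choose a rigid subspace $P$ of dimension $\min\{\kappa,2\}$ with a rational basis $\{e_i\}$, and rational linear forms $\zeta_i$ on $\mathbb R^N$ dual to this basis. In Lemma 4.1, we take for $\eta$ a normalized indicator function and for $\tilde\eta$ a normalized multilinear hat function, supported on two disjoint dyadic cubes in $D'$. Put $\bar h=\int_D\tilde\eta h\,\mathrm dx$ and $X(h)=\zeta_1(\bar h)$.

If $\kappa=1$, use (2) to choose $h^\pm$ with $h^\pm=\pm e_1$ on $D$. Lemma 4.1 with $f=-|\zeta_1|$ and $p=2$ gives the assertion for

$$F_0(x,z)=-\eta(x)|\zeta_1(z)|+K|\Pi z|_1,\qquad b_0=0.$$

If $\kappa\geqslant2$, choose $h^\pm$ with $h^\pm=e_2\pm e_1$ on $D$. Apply Lemma 4.1 with $f=\max\{0,\zeta_2-|\zeta_1|\}$, $p=1$ and the tolerance $\delta'=\delta/(|e_1|_1+|e_2|_1)$. The integrand

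$$F_0(x,z)=\eta(x)f(z)+K|\Pi z|_1+\delta'|z|_1$$

then satisfies

$$F_0(x,e_2\pm e_1)\leqslant\delta,\qquad\int_DF_0(x,h)\,\mathrm dx\geqslant\zeta_2(\bar h)-|\zeta_1(\bar h)|. \tag{9}$$

The assertion follows with $G(h)=\int_DF_0(x,h)\,\mathrm dx-\zeta_2(\bar h)$. ■

**Theorem 4.3 (Failure of the Multiplier Rule):** *If $\kappa\geqslant2$, there is a homogeneous model with $\Psi=0$ and a uniformly Lipschitz continuous abs-linear integrand that is nonnegative on $V$ but has no multiplier.*

**Proof:** Take $\delta=1/2$ in the last construction. Set $F=0$ outside $D$ and

$$F(x,z)=F_0(x,z)+\tilde\eta(x)\big(|\zeta_1(z)|-\zeta_2(z)\big)\qquad\text{for }x\in D.$$

By (9) and the triangle inequality, $\Phi\geqslant0$ on $V$.

Suppose that $\sigma$ is a multiplier. It vanishes outside $D$. Where $\tilde\eta>0$, we have $\eta=0$ and $\sigma\cdot e_2\leqslant F(x,e_2)\leqslant\delta-\tilde\eta$. On the rest of $D$,

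$$\sigma\cdot e_2\leqslant\tfrac12F(x,e_2+e_1)+\tfrac12F(x,e_2-e_1)\leqslant\delta.$$

The field $h=(h^++h^-)/2\in V$ equals $e_2$ on $D$. Hence, $0\leqslant(\sigma,h)\leqslant\delta-1$, a contradiction. ■

## 5. The cost of the subproblem and of the test

In this section, $\Omega=(0,1)^d$ and $Y$ is the space of periodic $H^k$ functions. The operator $\mathcal B$ is fixed and has rational coefficients.

**Definition 5.1 (Computational Problems):** An *instance* consists of positive integers $n$, $L$ and $1/\varepsilon$, written in unary, and a model with the following rational data on the grid of width $1/n$.

- On each cell, $F(x,\cdot)$ is a fixed abs-linear function, given by its evaluation procedure. Its Lipschitz constant is promised to be at most $L$.
- The convex term is $\Psi(h)=\sum_j\max_l\,(b_{jl},h)$. The finitely many weights $b_{jl}$ are continuous, periodic and multilinear on each cell, and $\sum_{j,l}\|b_{jl}\|_{L^\infty}\leqslant L$.

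The problem VALUE asks for $\theta$ up to the error $\varepsilon$. The problem TEST asks, for a homogeneous model, to distinguish $\theta=0$ from $\theta\leqslant-\varepsilon$.

By (3), TEST separates first-order minimality from a steepest descent rate of at least $2\sqrt\varepsilon$. Both positive results rest on the same linear program.

**Proposition 5.2 (Computation of the Convexified Value):** *For every value of $\kappa$, the number $\theta_c$ can be computed up to the error $\varepsilon$ in polynomial time.*

**Proof:** Constants $C$ depend only on $\mathcal B$. Let $I_c$ be the convex functional in the definition of $\theta_c$. Since $\max\{0,|z|-L/2\}^2-L^2/4$ is a convex minorant of $W$, one has

$$\big|W^{**}(x,z)-|z|^2\big|\leqslant L|z|+L^2/4. \tag{10}$$

Hence, $I_c$ has a minimizer $h\in V$, and $I_c(h)\leqslant0$ gives $\|h\|\leqslant3L$. By convexity and (10), $W^{**}(x,\cdot)$ has the Lipschitz constant $C(R+L)$ on the ball of radius $R$.

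*Smoothing.* Translate $h$ by a vector of length at most $\rho\leqslant1/n$. This is equivalent to translating the data. The integrand then changes only on a set of measure $Cn\rho$, and the weights change by at most $CLn\rho$ in total. By (10) and the Cauchy–Schwarz inequality, $I_c$ increases by at most $CL^2(n\rho)^{1/2}$. By Jensen's inequality, the same bound holds for the mollification $h_\rho$. We fix $\rho$, with $1/\rho$ polynomially bounded, such that $I_c(h_\rho)\leqslant\theta_c+\varepsilon/2$.

Owing to the constant rank, the pseudoinverse of $B(\xi)$ is bounded by $C|\xi|^{-k}$. Fourier expansion therefore gives $h=\mathcal By$ with $\|y\|_{H^k}\leqslant CL$. Thus, $h_\rho=\mathcal By_\rho$, where all derivatives of $y_\rho$ up to order $k+1$ are bounded by a computable integer $R\leqslant CL\rho^{-1-d/2}$.

*Splines.* On a refinement of the grid with width $\tau$, let $y_c$ be the periodic tensor product spline of degree $k+1$ with B-spline coefficients $c=(c_i)$. For $|\alpha|\leqslant k+1$, the value $\partial^\alpha y_c(x)$ is a convex combination of the difference quotients of $c$ of order $\alpha$ at nodes within distance $C\tau$ of $x$.

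Let $\mathcal C$ be the polytope on which all components of these difference quotients are bounded by $R$. For $c\in\mathcal C$, the field $\mathcal By_c\in V$ is bounded by $CR$ and has the Lipschitz constant $CR$. The samples $c_i=y_\rho(i\tau)$ belong to $\mathcal C$ and satisfy $\|\mathcal By_c-h_\rho\|_{L^\infty}\leqslant CR\tau$. Consequently,

$$\theta_c\leqslant\min_{c\in\mathcal C}I_c(\mathcal By_c)\leqslant\theta_c+\varepsilon/2+C(R+L)^2\tau.$$

Applying the midpoint rule on the fine grid to all integrals changes $I_c(\mathcal By_c)$ by at most $Cn(R+L)^2\tau$, uniformly on $\mathcal C$.

*The envelope.* As $W$ is superlinear, $W^{**}(x,z)=\sum_i\mu_iW(x,w_i)$ for some convex combination $z=\sum_i\mu_iw_i$ with $\mu_i>0$. If $\sigma$ is a subgradient of $W^{**}(x,\cdot)$ at $z$, each $w_i$ minimizes $W(x,w)-\sigma\cdot w$. Hence, $|2w_i-\sigma|\leqslant L$ and therefore $|w_i-z|\leqslant L$.

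Write each $w_i$ as a convex combination of the vertices of its cell in $\tau\mathbb Z^N$. For $|z|\leqslant CR$, this shows that $W^{**}(x,z)$ is within $C(R+L)\tau$ of the minimum of $\sum_w\mu_wW(x,w)$. Here $\mu$ ranges over the probability vectors with barycenter $z$ on the lattice points with $|w|\leqslant C(R+L)$.

Introduce one such vector for each midpoint and one variable for each maximum in $\Psi$. Together with $c\in\mathcal C$, this gives a linear program with rational data. Its value is within $\varepsilon/2+Cn(R+L)^2\tau$ of $\theta_c$, which is at most $\varepsilon$ for a polynomially bounded $1/\tau$. Since $d$ and $N$ are fixed, the program can be set up and solved in polynomial time. ■

For the lower bounds, we use the gap version of MAX-CUT on graphs of maximal degree three [19]. There is a constant $\gamma>0$ for which the following is NP-hard: given such a graph with $\nu$ vertices and an integer $0\leqslant t\leqslant3\nu/2$, distinguish between the cases

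- (A) every bipartition of the vertices leaves at least $t$ edges uncut;
- (B) some bipartition leaves at most $t-\gamma\nu$ edges uncut.

We can now prove the main result.

**Theorem 5.3 (Trichotomy):** *Let $\mathcal B$ have rational coefficients and satisfy Assumption 2.1. For the problems of Definition 5.1, one has:*

(1) *If $\kappa=0$, then VALUE and TEST are solvable in polynomial time.*

(2) *If $\kappa=1$, then TEST is solvable in polynomial time and VALUE is NP-hard.*

(3) *If $\kappa\geqslant2$, then VALUE and TEST are NP-hard.*

*The hardness statements hold already for homogeneous models whose integrand has at most $2N+2$ absolute values on each cell.*

**Proof:** By Proposition 5.2, we can compute $\theta_c$ up to $\varepsilon/3$. If $\kappa=0$, this solves VALUE by Theorem 3.3. If $\kappa\leqslant1$, it solves TEST: the same theorem shows that $\theta=0$ implies $\theta_c=0$, whereas $\theta\leqslant-\varepsilon$ implies $\theta_c\leqslant-\varepsilon$.

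Now let $\kappa\geqslant1$. Apply Proposition 4.2 with $D=(1/4,3/4)^d$. Put $c=\max\{1,\|h^+\|,\|h^-\|\}$ and fix a rational $\delta$ with $0<\delta\leqslant\gamma/(6c)$. This is possible because $h^\pm$ do not depend on $\delta$. The functionals $G$ and $X$ are thereby fixed independently of the graph.

Given a graph with edge set $\mathcal E$, assign to its vertices distinct cells $Q_1,\dots,Q_\nu$ of the grid of width $1/\nu$. For $h\in V$, let $h_i$ be the restriction of $h$ to $Q_i$, transported to the unit cube by translating and dilating the argument. As $\mathcal B$ is homogeneous, $h_i|_D\in V(D)$. Moreover, $\sum_i\|h_i\|^2\leqslant\nu^d\|h\|^2$. With $s_i=X(h_i)$ and $s=\max_i|s_i|$, define

$$\Phi(h)=3\sum_{i=1}^\nu G(h_i)+(3\nu-2t)\,s+\sum_{\{i,j\}\in\mathcal E}|s_i+s_j|.$$

Since $3\nu-2t\geqslant0$, this is a homogeneous model of the form required in Definition 5.1. It can be written down in polynomial time, with $n$ and $L$ polynomial in $\nu$.

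In case (A), round $s_i$ to a nearest value $\hat s_i\in\{-s,s\}$, so that $|s_i-\hat s_i|=s-|s_i|$. All degrees are at most three, hence

$$\sum_{\mathcal E}|s_i+s_j|+3\sum_i(s-|s_i|)\geqslant\sum_{\mathcal E}|\hat s_i+\hat s_j|\geqslant2ts.$$

Together with (8), this gives

$$\Phi(h)\geqslant-3\delta\sum_i\|h_i\|\geqslant-3\delta\nu^{(d+1)/2}\|h\|.$$

By (3),

$$\theta\geqslant-\frac{\gamma^2\nu^{d+1}}{16c^2}. \tag{11}$$

If $\kappa\geqslant2$, the error term in (8) is absent and we even obtain $\theta=0$.

In case (B), choose $h_i=h^+$ or $h_i=h^-$ according to the bipartition, and $h=0$ outside the cells $Q_i$. This field lies in $V$, since $h^\pm$ have compactly supported potentials. It satisfies $\|h\|^2\leqslant c^2\nu^{1-d}$ and

$$\Phi(h)\leqslant3\nu(\delta-1)+3\nu-2t+2(t-\gamma\nu)\leqslant-\gamma\nu.$$

By (3),

$$\theta\leqslant-\frac{\gamma^2\nu^{d+1}}{4c^2}. \tag{12}$$

Fix $\varepsilon\leqslant\gamma^2/(16c^2)$. By (11) and (12), a solution of VALUE distinguishes (A) from (B). For $\kappa\geqslant2$, a solution of TEST does so as well. ■

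Since $\delta$ can be taken arbitrarily small, the proof also shows that for $\kappa\geqslant1$ it is NP-hard to approximate $\theta$ within any constant factor.

The separation of the two problems for $\kappa=1$ has a simple explanation. The integrand in Proposition 4.2 then has no linear minorant where $\eta>0$, so Theorem 3.3 guarantees a descent direction however large $K$ is. This is a form of Ornstein's $L^1$ non-inequality [14, 20]. By (8), all such directions are nearly flat in $L^2$. They decide whether the model is minimal, but they hardly affect the value of the subproblem.

## 6. Nonsmooth PDE constraints

We return to a general bounded domain. Suppose that $Y$ is closed in $H^k(\Omega;\mathbb R^m)$ and that $\|\mathcal By\|$ is an equivalent norm on $Y$. Let $U=L^2(\Omega;\mathbb R^m)$ and consider

$$\min_{(y,u)\in Y\times U}J(y,u)\quad\text{s.t.}\quad\big(g(\cdot,\mathcal By),\mathcal Bw\big)=(u,w)\ \text{ for all }w\in Y. \tag{13}$$

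The objective $J$ is Fréchet differentiable. The material law $g:\Omega\times\mathbb R^N\to\mathbb R^N$ is measurable in $x$ with $g(\cdot,0)\in L^2$. In its second argument it is directionally differentiable and, uniformly in $x$, Lipschitz continuous and strongly monotone. The constraint then has a Lipschitz continuous solution operator $S:Y^*\to Y$, and we put $\varphi(u)=J(S(u),u)$.

**Theorem 6.1 (Strong Stationarity):** *If $\kappa\leqslant1$, a control $u$ with state $y$ is first-order minimal for $\varphi$ if and only if there exist $p\in Y$ and $\sigma\in L^2(\Omega;\mathbb R^N)$ with*

$$\begin{aligned}&\nabla_uJ(y,u)=p,\qquad J_y(y,u)w+(\sigma,\mathcal Bw)=0\quad\text{for all }w\in Y,\\&\sigma(x)\cdot z\leqslant\mathcal Bp(x)\cdot g'(x,\mathcal By(x);z)\quad\text{for almost all }x\text{ and all }z.\end{aligned} \tag{14}$$

*If $\kappa\geqslant2$, there is a problem (13) with abs-linear $g$ and convex quadratic $J$ whose unique global minimizer admits no solution of (14).*

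**Proof:** Define $A'w=\mathcal B^*g'(\cdot,\mathcal By;\mathcal Bw)$. This operator from $Y$ to $Y^*$ is Lipschitz continuous and strongly monotone, so it has a Lipschitz continuous inverse. If $A'w=h$, dominated convergence shows that $y+tw$ solves the state equation with a right-hand side $u+th+o(t)$ in $Y^*$. Hence, $S'(u;h)=w$, and first-order minimality means

$$J_y(A')^{-1}(h)+(\nabla_uJ,h)\geqslant0\qquad\text{for all }h\in U. \tag{15}$$

Using (15) for $\pm h$ gives $|(\nabla_uJ,h)|\leqslant C\|h\|_{Y^*}$, so $p=\nabla_uJ$ belongs to $Y$. Since $U$ is dense in $Y^*$, condition (15) is equivalent to $p\in Y$ together with

$$\int_\Omega\mathcal Bp\cdot g'(x,\mathcal By;\mathcal Bw)\,\mathrm dx+J_yw\geqslant0\qquad\text{for all }w\in Y.$$

The left-hand side is a homogeneous model on $V=\mathcal BY$ with linear $\Psi$. Theorem 3.3 yields the first assertion.

For $\kappa\geqslant2$, take $F$ and $\Phi$ from Theorem 4.3. Choose a unit vector $e$ and, by (2), a function $p\in C_c^\infty(\Omega;\mathbb R^m)$ with $\mathcal Bp=e$ on $D$. For small $\tau>0$, the data

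$$g(x,z)=z+\tau F(x,z)e,\qquad J(y,u)=(p,u)-(\mathcal Bp,\mathcal By)+\|u\|^2$$

are admissible. Testing the state equation with $p$ gives $\varphi(u)=\tau\Phi(\mathcal BS(u))+\|u\|^2$. Thus, $u=0$ is the unique global minimizer. If (14) held there, $(\sigma-\mathcal Bp)/\tau$ would be a multiplier of $\Phi$, contradicting Theorem 4.3. ■

**Example 6.2:** Let $\mathcal B$ be the linear strain, $d\in\{2,3\}$ and $Y=H_0^1(\Omega;\mathbb R^d)$. In static elastoplasticity with linear kinematic hardening, $g$ is the gradient of

$$z\mapsto\min_{\pi}\Big\{\tfrac12\mathbb C(z-\pi):(z-\pi)+\tfrac12\mathbb H\pi:\pi+\sup_{s\in Z}s:\pi\Big\}.$$

Here $\mathbb C$ and $\mathbb H$ are symmetric positive definite, and the yield set $Z\ni0$ is closed and convex. This law is Lipschitz continuous and strongly monotone. If $Z$ is semialgebraic, then so is $g$, which is therefore directionally differentiable. Hence, (14) characterizes first-order minimality with the volume force as the only control. This includes the Tresca condition and crystal plasticity with any finite number of linearly dependent active slip systems.

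## 7. Conclusion and outlook

For pointwise kinks in a field $\mathcal By$, with $\mathcal B$ homogeneous and of constant coefficients and constant rank, the index $\kappa$ takes over the role of a kink qualification. It depends on the operator alone and can be determined before any model is formed. The multiplier rule holds for all homogeneous models exactly if $\kappa\leqslant1$. In the periodic setting of Section 5, and unless $\mathrm P=\mathrm{NP}$, the minimality test is polynomial exactly if $\kappa\leqslant1$, and the value of the SALMIN subproblem exactly if $\kappa=0$.

These results concern a single model and do not address the convergence of the outer iteration. Nonconvex kinks in lower-order terms and control constraints in (13) are not covered either. It also remains open whether the hardness statements hold for every such operator when $\Psi$ is linear. For linear elasticity, the trichotomy suggests looking for methods that stop by the convex multiplier test and do not require global solutions of the subproblem.
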